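\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bD}{\mathbf D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\sP}{\mathsf P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A regularity dichotomy for Gaussian online Bayesian learning\\ in monotone index regression}
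\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian online Bayesian learning reads data in mini-batches and replaces each updated posterior by a normal distribution, either variationally or by matching moments. Existing online Bernstein--von Mises theorems justify such recursions in smooth models. We ask how much smoothness is needed, and what happens without it. We study exponential-family regression in a fixed dimension, with a known monotone link that is constant outside an interval, under mild conditions on the design. Suppose that the squared Hellinger distance is locally of order $\|\theta-\theta_0\|^\gamma$. If $\gamma<2$, as for change points, cusps and threshold classifiers with label noise, both recursions are almost surely inconsistent, although the full posterior is consistent. This holds for every true parameter, every normal prior and every fixed mini-batch size. Once the online posterior comes close enough to the truth, with high probability it contracts to a wrong point, and all remaining data change its error by only a bounded factor. If $\gamma=2$, so that the Fisher information is finite, and the prior is well conditioned and concentrated near the truth, then with high probability the online Bernstein--von Mises theorem holds. Any fixed mini-batch size is allowed, including one. This second result is proved for a general class of models whose log-likelihoods need not be concave or twice differentiable.
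\end{abstract}

\section{Introduction}\label{sec:intro}

An online learner must summarize each portion of a data stream before the next one arrives. Bayes' rule offers a natural summary, the posterior, but outside conjugate models the posterior cannot be stored in closed form. A standard remedy is to project it onto a tractable family after every update \citep{opper1999,minka2001,broderick2013,lambert2022}. Each projection discards some information. The basic theoretical question is when the total loss is negligible.

To be specific, let $W_1,W_2,\ldots$ be i.i.d.\ from $\bbP_{\theta_0}$ in a model $\{\bbP_\theta:\theta\in\bbR^p\}$. They arrive in mini-batches $\bD_1,\bD_2,\ldots$ of size $n$, with log-likelihoods $L_1,L_2,\ldots$. Let $\cQ$ be the class of nondegenerate normal distributions. Starting from $\Pi_0\in\cQ$, form $\widetilde\Pi_t(\rmd\theta)\propto \exp\{L_t(\theta)\}\,\Pi_{t-1}(\rmd\theta)$ and apply one of the projections
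\begin{align}
\Pi_t&\in\argmin_{Q\in\cQ}K(Q;\widetilde\Pi_t) &&\text{(variational Bayes, VB)},\label{eq:VB}\\
\Pi_t&=\argmin_{Q\in\cQ}K(\widetilde\Pi_t;Q) &&\text{(assumed density filtering, ADF)},\label{eq:ADF}
\end{align}
where $K$ is the Kullback--Leibler divergence. The second projection matches the mean and covariance.

\citet{lee2026a} proved an \emph{online Bernstein--von Mises (BvM) theorem} for \eqref{eq:VB}. For concave, four times differentiable, stochastically linear log-likelihoods and large $n$, they showed that $\Pi_t$ is close in total variation to the full posterior $\Pi(\cdot\mid\bD_{1:t})$. The goal of this paper is to locate the boundary of this phenomenon. Both recursions only integrate the likelihood, so they are well defined without any smoothness. In a non-regular model the full posterior is not asymptotically normal, and one cannot expect to recover its shape. One might still expect to recover its location and scale, particularly because such models are more informative than regular ones.

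We show that this expectation is false. In monotone index regression, under the conditions of Section~\ref{sec:smooth}, the outcome is decided by the Hellinger exponent $\gamma\in[1,2]$.
\begin{itemize}
\item If $\gamma<2$, then almost surely no subsequence of $(\Pi_t)$ concentrates at $\theta_0$. No normal prior and no fixed $n$ can prevent this. If the link has a jump and the error of $\Pi_t$ ever falls below a small multiple of $1/n$, the accuracy available from \emph{one} mini-batch, then with high probability the rest of the stream changes the error by only a bounded factor.
\item If $\gamma=2$ and $\Pi_0$ is well conditioned and concentrated near $\theta_0$, then with high probability $\Pi_t$ merges with the full posterior. This holds for every fixed $n\ge1$.
\end{itemize}
Within this class, therefore, finite Fisher information is exactly what separates an asymptotically exact procedure from an inconsistent one. The failure occurs in well-specified models with bounded covariates, already for $p=1$, and however small the jump is.

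The main tool is an inequality that bounds the projected covariance by the response of the projected mean to a shift of the prior. It shows that a Gaussian learner which has lost $\theta_0$ does not, on average, become less confident. When $\gamma<2$, the fluctuations of the covariance then drive it to zero too quickly for the mean to return.

Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:overview} states the dichotomy with examples. Section~\ref{sec:proj} treats a single projection, and Section~\ref{sec:drift} studies its drift and fluctuations. The two halves of the dichotomy appear in Sections~\ref{sec:incons} and~\ref{sec:bvm}. Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\subsection{Related works}

\subsubsection{Frequentist methods}
The batch theory of models with jumps and cusps is classical. Bayes estimators converge faster than in regular models, at rate $1/N$ for a jump and $N$ observations, and the limiting posteriors are not normal \citep{ibragimov1981,ghosal1995,chernozhukov2004}. For online learning of a noisy perceptron, statistical mechanics predicts that a well-tuned rule keeps the batch rate \citep{biehl1995}. Those calculations send the dimension to infinity first. Our dimension is fixed, so there is no conflict.

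\subsubsection{Bayesian methods}
\citet{opper1999} derived the asymptotic efficiency of Gaussian ADF for smooth models by an expansion near the true parameter. \citet{minka2001} applied Gaussian moment matching to threshold classifiers with label noise. Following \citet{lee2026a}, \citet{lee2026b} proved an online BvM theorem with $n=1$ for a warm-started Newton-type recursion, assuming Lipschitz Hessians. These two papers give finite-sample bounds in growing dimension. Our positive result is asymptotic and keeps $p$ fixed, but it treats the projections \eqref{eq:VB} and \eqref{eq:ADF} themselves and needs no Hessian of the log-likelihood. \citet{ohn2026} bounds the predictive regret of approximations that track the full posterior in Wasserstein distance. Our negative result shows that such tracking can fail with probability one. We are not aware of an earlier inconsistency theorem of this kind.

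\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{L^2}$ for the norm of $L^2(\bbR)$, $I_p$ for the identity matrix, and $d_V$ for the total variation distance. The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function, and $V\sim\cN(0,I_p)$. Positive constants $c$ and $C$ may change from line to line, and $O(x)$ is a quantity of norm at most $Cx$. Constants may depend on $p$, the model and $\theta_0$. Except in Section~\ref{sec:bvm} and its proofs, they do not depend on $n$.

\section{Preliminaries}\label{sec:setup}

\subsection{Setup for online learning}
Every statement below applies to both projections. If \eqref{eq:VB} has several minimizers, one is selected by an arbitrary measurable rule. Write $\Pi_t=\cN(\mu_t,\Sigma_t)$. We measure its error by
\[
R_t=\Big(\int\|\theta-\theta_0\|^2\,\Pi_t(\rmd\theta)\Big)^{1/2}=\big(\|\mu_t-\theta_0\|^2+\tr\Sigma_t\big)^{1/2}.
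\]
Since $\Pi_t$ is normal, it converges weakly to the point mass at $\theta_0$ if and only if $R_t\to0$. We also put $\cK(\theta)=K(\bbP_{\theta_0};\bbP_\theta)$.

\subsection{Definitions}
For a measurable $f:\bbR^p\to\bbR$, call $(m,S)$ an \emph{update for $f$} if $\cN(m,S)$ is a projection of the distribution proportional to $\rme^{f}\,\cN(0,I_p)$. Adding a constant to $f$ has no effect. Both projections commute with affine maps. Hence one step from $(\mu,\Sigma)$ with log-likelihood $L_t$ produces
\begin{equation}\label{eq:step}
\mu'=\mu+\Sigma^{1/2}m,\qquad \Sigma'=\Sigma^{1/2}S\,\Sigma^{1/2},
\end{equation}
where $(m,S)$ is an update for $f(v)=L_t(\mu+\Sigma^{1/2}v)-L_t(\mu)$. Define
\[
\delta=\|m\|+\|S-I_p\|,\qquad a_1(f)=\bbE_V[Vf(V)],\qquad a_2(f)=\bbE_V[(VV^\top-I_p)f(V)].
\]

\subsection{Model and smoothness condition}\label{sec:smooth}
An observation in \emph{monotone index regression} is a triple $W=(U,X,Y)\in\bbR\times\bbR^p\times\bbR$ satisfying the following assumption.

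\begin{itemize}
\item[(\textbf{M})] Given $(U,X)$, the response $Y$ has density $\exp\{y\vartheta-b(\vartheta)\}$ in a nondegenerate exponential family, with
\[
\vartheta=F(U-X^\top\theta).
\]
The known link $F$ is nondecreasing, right-continuous and nonconstant. Its Stieltjes measure $\nu$ is supported in $[-1,1]$, and its range lies in the interior of the natural parameter space.

The law of $(U,X)$ does not depend on $\theta$. We have $\|X\|\le1$, and $\bbP(X^\top e=0)=0$ for every $e\ne0$. Given $X=x$, the variable $U$ has a continuously differentiable density $\rho(\cdot\mid x)$. Uniformly in $x$, the quantities $\rho$, $|\rho'|$ and $\int|\rho'|$ are bounded, and $\rho$ is bounded away from zero on compact sets.
\end{itemize}

This includes Bernoulli, Gaussian and Poisson responses. We measure the smoothness of the link by
\[
\omega(h)=\int\{F(r+h)-F(r)\}^2\,\rmd r .
\]

\begin{itemize}
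\item[(\textbf{H}$_\gamma$)] For some $\gamma\in[1,2]$, we have $ch^\gamma\le\omega(h)\le Ch^\gamma$ for $0<h\le1$. If $1<\gamma<2$, then in addition either $\nu(\rmd r)\le C|r|^{(\gamma-3)/2}\rmd r$, or $X^\top e$ has a density bounded uniformly over unit vectors $e$.
\end{itemize}

The squared Hellinger distance between $\bbP_\theta$ and $\bbP_{\theta_0}$ is then locally of order $\|\theta-\theta_0\|^\gamma$. Exponents outside $[1,2]$ cannot occur. Condition (\textbf{H}$_1$) holds exactly when $F$ has a jump. Condition (\textbf{H}$_2$) holds exactly when $F$ is absolutely continuous with $F'\in L^2$, which means that the Fisher information is finite.

\section{High-level overview of the dichotomy}\label{sec:overview}

\subsection{Proof framework and our contributions}

\begin{theorem}[Regularity dichotomy]\label{thm:main}
Suppose that (\textbf{M}) and (\textbf{H}$_\gamma$) hold. Fix $\theta_0\in\bbR^p$ and $n\ge1$.
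\begin{enumerate}
\item[(i)] If $\gamma<2$, then for every $\Pi_0\in\cQ$, almost surely,
\[
\inf_{t\ge0}R_t>0\qquad\text{and}\qquad d_V\big(\Pi_t,\Pi(\cdot\mid\bD_{1:t})\big)\to1 .
\]
\item[(ii)] If $\gamma=2$, then for all $\eta>0$ and $M\ge1$ there is $r>0$ such that
\[
\limsup_{t\to\infty}\,\bbE\, d_V\big(\Pi_t,\Pi(\cdot\mid\bD_{1:t})\big)\le\eta
\]
whenever $R_0\le r$ and the condition number of $\Sigma_0$ is at most $M$.
\end{enumerate}
\end{theorem}

Part (i) is contained in Theorem~\ref{thm:freeze}. Part (ii) follows from Theorem~\ref{thm:bvm} and Proposition~\ref{prop:verify}.

The threshold has a simple heuristic explanation. Let $n=1$ and $\sigma_t^2=\tr\Sigma_t$. When $\gamma<2$, the log-likelihood is rough at every value of $\theta$, not only at $\theta_0$. Each observation therefore multiplies $\sigma_t^2$ by a random factor with variance of order $\sigma_t^\gamma$, even if $\theta_0$ is many standard deviations away. In that situation the mean of the factor is at most $1+o(\sigma_t^\gamma)$. By concavity, $\log\sigma_t$ has a negative drift of order $\sigma_t^\gamma$, which suggests $\sigma_t^2\approx t^{-2/\gamma}$. But $\sigma_t^2$ is also the step size with which $\mu_t$ is pulled toward $\theta_0$, and $t^{-2/\gamma}$ is summable exactly when $\gamma<2$. A learner that is lost thus tends to stay lost. A learner that is not lost has a fresh chance of becoming so at every scale.

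The proof combines these two effects in one bounded submartingale, a function of $\sigma_t/R_t$. Its drift dominates both the drift and the variance of $\log R_t$. Consequently $\log R_t$ can move only a finite distance.

\subsection{Example: change points, noisy thresholds and cusps}
Let $U\sim\cN(0,1)$ be independent of $X$. For instance, take $p=1$ and $X=1$, or take $X$ uniform on the unit ball.

The change-point model $Y=\ind\{U\ge X^\top\theta\}+\cN(0,1)$ has $\gamma=1$. So does the classifier whose label $\ind\{U\ge X^\top\theta\}$ is flipped with a known probability in $(0,1/2)$. In both models, online VB and ADF are almost surely inconsistent.

Next let $F(r)=\min(r_+^a,1)$ with $a>0$. If $a<1/2$, then $\gamma=2a+1$, and both recursions are almost surely inconsistent although the likelihood is continuous. If $a>1/2$, then $\gamma=2$, and Theorem~\ref{thm:main}(ii) applies although the score is unbounded for $a<1$.

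\section{Gaussian approximation of a single update}\label{sec:proj}

The two lemmas in this section do not involve the model. The first expands an update in terms of the size of $f$, without using derivatives of $f$.

\begin{lemma}[Expansion]\label{lem:exp}
There are $\eps_0,C>0$, depending only on $p$, with the following properties.
\begin{enumerate}
\item[(i)] If $|f(v)|\le\eps(1+\|v\|)^2$ with $\eps\le\eps_0$, then an update exists, and every update satisfies
\[
\|m-a_1(f)\|+\|S-I_p-a_2(f)\|\le C\eps^2 .
\]
\item[(ii)] If $|f(v)|\le\eps(1+\|v\|)^{3/2}$ with any $\eps\ge0$, then the same holds with the bound $C(\eps^2+\eps^4)$. Moreover, $\delta+\|\log S\|\le C(\eps+\eps^4)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Response inequality]\label{lem:resp}
Let $f$ be bounded, let $e$ be a unit vector, and let $(m,S)$ be an update for $f$. For $s>0$, let $m(s)$ be the mean of any projection of the distribution proportional to $\rme^f\,\cN(se,I_p)$. Then $e^\top\{m(s)-m\}\ge0$, and
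\[
e^\top Se\le\liminf_{h\downarrow0}\frac2{h^2}\int_0^h e^\top\{m(s)-m\}\,\rmd s .
\]
\end{lemma}

For ADF this is the usual identity between covariance and linear response. For VB it expresses the familiar fact that the linear response covariance exceeds the variational one; see \citet{opper2003} and \citet{giordano2018} for linear response methods. The form above allows the minimizer to be non-unique and to jump with $s$.

\section{Analysis of drift and fluctuations}\label{sec:drift}

Throughout this section, (\textbf{M}) and (\textbf{H}$_\gamma$) hold with $\gamma<2$. We consider one step \eqref{eq:step} from a fixed state $(\mu,\Sigma)$. Primes mark the new state, and expectations are over the mini-batch. Put
\begin{gather*}
\beta=2-\gamma,\qquad d=\mu-\theta_0,\qquad \sigma^2=\tr\Sigma,\qquad R^2=\|d\|^2+\sigma^2,\qquad w=\sigma/R,\\
\lambda=n\sigma^\gamma,\qquad B=\Sigma^{1/2}/\sigma,\qquad \zeta=\sigma'^2/\sigma^2-1=\tr\{B^2(S-I_p)\}.
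\end{gather*}
A small value of $w$ means that $\theta_0$ lies far in the tail of the current distribution. The quantity $\lambda$ is the order of the variance of one standardized update.

\begin{proposition}[Drift]\label{prop:drift}
If $nR^\beta\le1$, then $\|\bbE m\|+\|\bbE S-I_p\|\le C\lambda w^{1-\gamma}$. Furthermore, for every $\eta>0$ there are $\kappa,w_0>0$ such that
\begin{equation}\label{eq:super}
\bbE S\preceq(1+\eta\lambda)I_p\qquad\text{whenever } nR^\beta\le\kappa \text{ and } w\le w_0 .
\end{equation}
\end{proposition}

Inequality \eqref{eq:super} is the key estimate. Shifting the prior mean is equivalent to shifting the covariates $U_i$. The observations that matter most have $U_i-X_i^\top\mu$ near a singularity of $F$, and when $w$ is small their law is nearly invariant under this shift. The expected response is then close to the identity, and Lemma~\ref{lem:resp} applies. The exactly invariant version of this argument is known in the physics of random media as statistical tilt symmetry \citep{schulz1988}.

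\begin{proposition}[Fluctuations]\label{prop:fluct}
For every $\eta>0$ there are $\kappa,c>0$ with the following property. Let $\alpha_1\in\bbR^p$ and $\alpha_2\in\bbR$ satisfy $\|\alpha_1\|\le1$, $|\alpha_2|\le1$ and $\|B^2\alpha_1\|+|\alpha_2|\ge\eta$. If $nR^\beta\le\kappa$, then $T=\alpha_1^\top Bm+\alpha_2\zeta$ satisfies
\[
\bbE\big[T_+^2\,\ind\{\delta\le1/10\}\big]\ge c\lambda .
\]
\end{proposition}

Neither proposition requires $\Sigma$ to be well conditioned. Together they give the submartingale announced in Section~\ref{sec:overview}.

\begin{proposition}\label{prop:lyap}
There are a bounded function $\Psi:[0,1]\to\bbR$ and constants $\kappa\in(0,1]$ and $c,C>0$, none depending on $n$, such that whenever $nR^\beta\le\kappa$,
\begin{gather}
\bbE\Psi(w')-\Psi(w)\ge c\lambda w^\beta,\label{eq:lyap1}\\
\Big|\bbE\log\frac{R'}R\Big|+\bbE\log^2\frac{R'}R+\frac{\|\bbE(\mu'-\mu)\|}{R}+\frac{\bbE\|\mu'-\mu\|^2}{R^2}\le C\lambda w^\beta.\label{eq:lyap2}
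\end{gather}
\end{proposition}

\section{Inconsistency of the online posterior}\label{sec:incons}

We first record that exact Bayesian inference has no difficulty with these models.

\begin{proposition}[Full posterior]\label{prop:full}
Suppose that (\textbf{M}) and (\textbf{H}$_\gamma$) hold. For every $\eta>0$ there are uniformly consistent tests of $\theta_0$ against $\{\|\theta-\theta_0\|\ge\eta\}$, and $\Pi(\|\theta-\theta_0\|\ge\eta\mid\bD_{1:t})\to0$ almost surely.
\end{proposition}

\begin{theorem}[Freezing]\label{thm:freeze}
Suppose that (\textbf{M}) and (\textbf{H}$_\gamma$) hold with $\gamma<2$. There are $c,C>0$ such that the following holds for all $n\ge1$, $M\ge1$, $\Pi_0\in\cQ$ and stopping times $\tau$. On the event
\[
\big\{\tau<\infty,\ R_\tau\le c\,\rme^{-M}n^{-1/(2-\gamma)}\big\},
\]
with conditional probability at least $1-C/M$ given the data up to time $\tau$,
\begin{equation}\label{eq:freeze}
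\rme^{-M}\le \frac{R_t}{R_\tau}\le \rme^{M}\ \text{ for all }t\ge\tau,\qquad \sum_{t}\tr\Sigma_t<\infty,\qquad \mu_t\to\mu_\infty\ne\theta_0 .
\end{equation}
Consequently, for every $n$ and $\Pi_0$, almost surely $\inf_tR_t>0$ and $d_V(\Pi_t,\Pi(\cdot\mid\bD_{1:t}))\to1$.
\end{theorem}

On the event \eqref{eq:freeze}, the credible ellipsoids of any fixed level shrink to $\mu_\infty$ and contain $\theta_0$ only finitely often. The choice $\tau=0$ shows that a warm start does not help. The priors that guarantee success in Theorem~\ref{thm:main}(ii) are, for small $r$, priors from which the recursion freezes when $\gamma<2$. For a jump, the threshold on $R_\tau$ is of order $1/n$.

\section{Online Bernstein--von Mises theorem}\label{sec:bvm}

In this section the model is a general one, with finite log densities $\ell_\theta(W)$ for $\theta\in\bbR^p$.

\begin{itemize}
\item[(\textbf{R1})] The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information $I_{\theta_0}$. For every $\eta>0$ there are uniformly consistent tests of $\theta_0$ against $\{\|\theta-\theta_0\|\ge\eta\}$. The function $\cK$ is twice continuously differentiable near $\theta_0$, with $\nabla^2\cK(\theta_0)=I_{\theta_0}$.

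\item[(\textbf{R2})] For $\mu$ in a neighborhood of $\theta_0$ and integers $k\ge1$, there are $c_{\mu,k}\in\bbR$, $\psi_{\mu,k}\in\bbR^p$ and $\varrho_{\mu,k}\ge0$, measurable in $(\mu,W)$, such that
\[
\big|\ell_{\mu+h}-c_{\mu,k}-h^\top\psi_{\mu,k}\big|\le2^{-k}\varrho_{\mu,k}\,(1+2^k\|h\|)^2\qquad\text{for all }h\in\bbR^p .
\]
Moreover, $\bbE\|\psi_{\mu,k}-\dot\ell\|^2\to0$ as $\mu\to\theta_0$ and $k\to\infty$, and for every $\eta>0$,
\[
\sum_k\sup_\mu\Big\{\bbE\varrho_{\mu,k}^2+4^k\,\bbP\big(\|\psi_{\mu,k}\|>\eta2^k\big)\Big\}<\infty .
\]
\end{itemize}

The first two sentences of (\textbf{R1}) are the hypotheses of the batch BvM theorem. Second derivatives are required only of the \emph{expected} log-likelihood. Condition (\textbf{R2}) asks for affine approximations whose errors are square summable over dyadic scales. If the gradient and Hessian of $\ell_\theta$ have a square-integrable envelope $G$, it holds with $\psi_{\mu,k}=\nabla\ell_\mu$ and $\varrho_{\mu,k}=2^{-k}G$. This covers logistic and Student-$t$ regression with bounded covariates. For Laplace errors, one can take $\varrho_{\mu,k}=C(1+2^k|Y-X^\top\mu|)^{-1}$.

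\begin{theorem}[Online Bernstein--von Mises theorem]\label{thm:bvm}
Suppose that (\textbf{R1}) and (\textbf{R2}) hold. For all $n\ge1$, $M\ge1$ and $\eta>0$ there is $r>0$ with the following property. If $R_0\le r$ and $\Sigma_0$ has condition number at most $M$, then there is an event $\cE$ with $\bbP(\cE)\ge1-\eta$ on which all updates exist, $\mu_t\to\theta_0$ and $nt\,\Sigma_t\to I_{\theta_0}^{-1}$. Furthermore,
\[
\ind_{\cE}\; d_V\big(\Pi_t,\Pi(\cdot\mid\bD_{1:t})\big)\to0\quad\text{in probability}.
\]
\end{theorem}

\citet{lee2026a} conjectured that the online BvM theorem fails for VB when $n=1$. Theorem~\ref{thm:bvm} shows that in fixed dimension, after a sufficiently accurate start, such a failure has arbitrarily small probability. In monotone index regression, finite Fisher information is enough for its assumptions.

\begin{proposition}\label{prop:verify}
Conditions (\textbf{M}) and (\textbf{H}$_2$) imply (\textbf{R1}) and (\textbf{R2}).
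\end{proposition}

\section{Discussion}\label{sec:disc}

In batch inference, regularity determines the rate and the shape of the posterior. For the Gaussian online recursions studied here, it determines whether the parameter is learned at all. The damage comes from using a fluctuating covariance as a step size, so a larger fixed mini-batch cannot remove it.

Several cases remain open. The dichotomy omits links with no Hellinger exponent, such as the cusp $a=1/2$, for which $\omega(h)$ is of order $h^2\log(1/h)$. The negative result assumes a known link, and the positive result is local and gives no rate. We also do not know whether growing mini-batches, heavier-tailed families or finite Gaussian mixtures restore consistency when $\gamma<2$.

\appendix

\section{Proofs for Section \ref{sec:proj}}

Put
\[
\cL(m,S)=\bbE_V f(m+S^{1/2}V),\qquad K_0(m,S)=\tfrac12\big(\|m\|^2+\tr S-p-\log\det S\big).
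\]
The VB updates are the maximizers of $J=\cL-K_0$. For $f$ of polynomial growth, $\cL$ is smooth and $\nabla_S\cL=\frac12\nabla_m^2\cL$. Every maximizer therefore satisfies the standard equations \citep{opper2009}
\begin{equation}\label{eq:stat}
m=\nabla_m\cL(m,S),\qquad S^{-1}=I_p-\nabla_m^2\cL(m,S).
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:coerc}
1+\|m\|^2+\tr S+\|\log S\|\le C\{1+K_0(m,S)\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Consider VB first. By \eqref{eq:coerc}, $|\cL|\le C\eps(1+K_0)$ in case (i), and $|\cL|\le C\eps(1+K_0)^{3/4}$ in case (ii). If $\eps_0$ is small, $J$ has compact superlevel sets in both cases, so a maximizer exists. From $J(m,S)\ge J(0,I_p)\ge-C\eps$, we get $K_0\le C\eps$ in case (i), and in case (ii)
\begin{equation}\label{eq:K0}
K_0(m,S)\le C(\eps+\eps^4).
\end{equation}
In case (i), $(m,S)$ thus lies in a fixed compact convex neighborhood of $(0,I_p)$, on which the derivatives of $\cL$ up to order three are $O(\eps)$. Then \eqref{eq:stat} gives $\delta=O(\eps)$. Replacing $(m,S)$ by $(0,I_p)$ on the right-hand sides of \eqref{eq:stat} costs $O(\eps^2)$. Since $\nabla_m\cL(0,I_p)=a_1(f)$ and $\nabla^2_m\cL(0,I_p)=a_2(f)$, assertion (i) follows.

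For ADF, assertion (i) follows by inserting
\[
|\rme^f-1-f|\le\eps^2(1+\|v\|)^4\exp\{\eps_0(1+\|v\|)^2\}
\]
into the moments of order zero, one and two. In case (ii), let $\widetilde P\propto\rme^f\cN(0,I_p)$. The normal distribution maximizes entropy given two moments, so Jensen's inequality yields
\[
K_0(m,S)\le K\big(\widetilde P;\cN(0,I_p)\big)\le\int f\,\rmd\widetilde P-\bbE_Vf(V)\le C\eps(1+K_0)^{3/4}.
\]
This gives \eqref{eq:K0} again.

For either projection, assertion (ii) follows from (i) when $\eps\le\eps_0$, and from \eqref{eq:coerc} and \eqref{eq:K0} when $\eps>\eps_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resp}]
Shifting the prior mean to $se$ amounts to adding $se^\top v$ to $f$. For ADF, $e^\top m(s)$ is the derivative of the convex function $s\mapsto\log\bbE_V\exp\{f(V)+se^\top V\}$. The second derivative at zero is $e^\top Se$, which proves the claim.

For VB, let $\Lambda(s)=\max_{\bar m,\bar S}\{J(\bar m,\bar S)+se^\top\bar m\}$. This function is convex, and $e^\top m(s)$ is a subgradient at $s$, with $m(0)=m$. Hence $e^\top m(s)$ is nondecreasing and $\Lambda(h)-\Lambda(0)=\int_0^he^\top m(s)\,\rmd s$. By \eqref{eq:stat}, $\nabla_mJ=0$ and $\nabla_m^2J=-S^{-1}$ at $(m,S)$. The competitor $(m+hSe,S)$ therefore gives
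\[
\Lambda(h)\ge\Lambda(0)+he^\top m+\tfrac12h^2e^\top Se+o(h^2).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:drift}}

\subsection{Preliminary bounds}
Let $\Theta_F=[\inf F,\sup F]$, a compact subset of the interior of the natural parameter space. On $\Theta_F$ we have $c\le b''\le C$, and all moments of $Y$ are bounded. The family is nondegenerate, so it charges compact intervals on both sides of $b'(\Theta_F)$. Thus, for either sign and every $\vartheta\in\Theta_F$,
\begin{equation}\label{eq:signs}
\bbP\big(c\le\pm\{Y-b'(\vartheta)\}\le C\mid U,X\big)\ge c .
\end{equation}
Since no hyperplane through the origin is charged by $X$, compactness of the sphere gives
\begin{equation}\label{eq:small}
\sup_{\|e\|=1}\bbP(|X^\top e|\le h)\to0\qquad(h\downarrow0).
\end{equation}
Let $k(s)=(1+|s|)^{-3/2}$, and define
\[
G_\sigma(r)=\int k\Big(\frac{r-r'}\sigma\Big)\nu(\rmd r'),\qquad \cC(d,\sigma)=\bbE\int G_\sigma(r-X^\top d)\,\nu(\rmd r).
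\]

\begin{lemma}\label{lem:anal}
Suppose that (\textbf{M}) and (\textbf{H}$_\gamma$) hold.
\begin{enumerate}
\item[(a)] $G_\sigma\le C$, $\int G_\sigma\le C\sigma$, $\int G_\sigma^2\le C\sigma^\gamma$ and $\int_{|r|>2}G_\sigma^2\le C\sigma^3$.
\item[(b)] If $\gamma<2$, then $\sigma^{1-\gamma}\cC(d,\sigma)\to0$ as $\|d\|\to0$ and $\sigma/\|d\|\to0$.
\item[(c)] $|\cK(\theta)-\cK(\theta')|\le C\|\theta-\theta'\|\,(\|\theta-\theta_0\|+\|\theta'-\theta_0\|)^{\gamma-1}$ for all $\theta,\theta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_2$ be the image of $\nu\otimes\nu$ under $(r,r')\mapsto r-r'$. Then $\omega(h)=\int(h-|s|)_+\,\nu_2(\rmd s)$. In particular, the bound $\omega(h)\le Ch^\gamma$ extends to all $h>0$. Using a dyadic decomposition for the second inequality, we obtain for all $h>0$
\begin{equation}\label{eq:nu2}
\nu_2([-h,h])\le\frac{\omega(2h)}h\le Ch^{\gamma-1},\qquad\int k(s/h)\,\nu_2(\rmd s)\le Ch^{\gamma-1}.
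\end{equation}

(a) Since $k*k\le Ck$, we have $\int G_\sigma^2\le C\sigma\int k(s/\sigma)\nu_2(\rmd s)\le C\sigma^\gamma$. The other bounds are immediate.

(b) We have $\cC(d,\sigma)=\int\bbE\, k\{(s-X^\top d)/\sigma\}\,\nu_2(\rmd s)$. The integrand tends to zero for every $s$; for $s=0$ this uses \eqref{eq:small}. Bounded convergence settles the case $\gamma=1$.

Let $1<\gamma<2$. If $X^\top e$ has bounded densities, the integrand is at most $C\sigma/\|d\|$. It is also at most $C(\sigma/|s|)^{3/2}$ for $|s|>2\|d\|$. When $\sigma\le\|d\|$, it is thus bounded by $C(\sigma/\|d\|)\,k(s/\|d\|)$, and \eqref{eq:nu2} gives $\sigma^{1-\gamma}\cC\le C(\sigma/\|d\|)^{2-\gamma}$.

If instead $\nu(\rmd r)\le C|r|^{(\gamma-3)/2}\rmd r$, then $\nu_2(\rmd s)\le C|s|^{\gamma-2}\rmd s$. Hence $\sigma^{1-\gamma}\cC\le C\,\bbE\,\tilde k(X^\top d/\sigma)$, where $\tilde k=k*|\cdot|^{\gamma-2}$ is bounded and vanishes at infinity. Now apply \eqref{eq:small}.

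(c) The divergence between natural parameters $\vartheta_0$ and $\vartheta$ has $\vartheta$-derivative $b'(\vartheta)-b'(\vartheta_0)=O(|\vartheta-\vartheta_0|)$. With $h=\|\theta-\theta_0\|+\|\theta'-\theta_0\|$, the left-hand side of (c) is therefore at most
\[
C\,\bbE\int\big|F(r-X^\top(\theta-\theta_0))-F(r-X^\top(\theta'-\theta_0))\big|\;\nu([r-h,r+h])\,\rmd r .
\]
By Fubini's theorem, this is at most $C\|\theta-\theta'\|\,\nu_2([-2h,2h])$.
\end{proof}

For the rest of this appendix, $\gamma<2$ and $nR^\beta\le1$. Let $g(r,y)=yF(r)-b(F(r))$ and $r_i=U_i-X_i^\top\mu$. Then $f=\sum_{i=1}^nf_i$, where
\[
f_i(v)=g(r_i-X_i^\top\Sigma^{1/2}v,Y_i)-g(r_i,Y_i).
\]
We have $|F(r-s)-F(r)|\le G_\sigma(r)(1+|s|/\sigma)^{3/2}$ and $|X_i^\top\Sigma^{1/2}v|\le\sigma\|v\|$. Hence, for a suitable constant $C_0$,
\[
|f_i(v)|\le\eps_i(1+\|v\|)^{3/2},\qquad\eps_i=C_0(1+|Y_i|)\,G_\sigma(r_i).
\]
Put $\eps=\sum_i\eps_i$ and $\eps_{-i}=\eps-\eps_i$. By Lemma~\ref{lem:anal}(a), $\bbE\eps_i\le C\sigma$ and $\bbE\eps_i^j\le C_j\sigma^\gamma$ for $j\ge2$. Note that $n\sigma\le1$ and $(n\sigma)^2=\lambda\, n\sigma^\beta\le\lambda$. Rosenthal's inequality gives
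\begin{equation}\label{eq:mom}
\bbE\eps\le Cn\sigma,\qquad\bbE\eps^j\le C_j\{n\sigma^\gamma+(n\sigma)^j\}\le 2C_j\lambda\quad(j\ge2).
\end{equation}

\subsection{Proof of Proposition \ref{prop:drift}}
We have $\bbE f(v)=-n\{\cK(\mu+\Sigma^{1/2}v)-\cK(\mu)\}$. By Lemma~\ref{lem:anal}(c),
\[
|\bbE f(v)|\le Cn\sigma R^{\gamma-1}(1+\|v\|)^2=C\lambda w^{1-\gamma}(1+\|v\|)^2 .
\]
Since $a_1$ and $a_2$ are linear, the first assertion follows from Lemma~\ref{lem:exp}(ii) and \eqref{eq:mom}.

To prove \eqref{eq:super}, fix a unit vector $e$. Write $m=\mathfrak m(W_1,\ldots,W_n)$ for the map used by the recursion at this step. For $0<s\le1$, let
\[
W_i^s=(U_i-s\,\iota(X_i),X_i,Y_i),\qquad\iota(x)=x^\top\Sigma^{1/2}e,\qquad|\iota(x)|\le\sigma .
\]
Up to a constant, the function associated with the shifted mini-batch is $v\mapsto f(se+v)$. Therefore $m(s)=se+\mathfrak m(W_1^s,\ldots,W_n^s)$ is admissible in Lemma~\ref{lem:resp}. The integrand there is nonnegative, so Fatou's lemma gives
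\begin{equation}\label{eq:fatou}
e^\top(\bbE S)e-1\le\limsup_{s\downarrow0}\frac1s\big\|\bbE\,\mathfrak m(W_1^s,\ldots,W_n^s)-\bbE\,\mathfrak m(W_1,\ldots,W_n)\big\|.
\end{equation}

We replace $W_i$ by $W_i^s$ one index at a time. The bounds \eqref{eq:mom} use only the upper bound on $\rho$ and the moments of $Y$, so they remain valid for shifted observations. Fix the $i$th argument at $(u,x,y)$ and integrate over the others. By Lemma~\ref{lem:exp}(ii) and $\lambda\le n\sigma$, the mean of $\|\mathfrak m\|$ is at most
\[
C(1+|y|)^4\{G_\sigma(u-x^\top\mu)+n\sigma\}.
\]
The density of $W_i^s$ at $(u,x,y)$ is the density of $W_i$ at $(u+s\iota(x),x,y)$. Integrated over $y$ against $(1+|y|)^4$, the absolute difference of the two densities is at most
\[
C\big|\rho(u+s\iota(x)\mid x)-\rho(u\mid x)\big|+C\big|F(u+s\iota(x)-x^\top\theta_0)-F(u-x^\top\theta_0)\big| .
\]
It remains to integrate this against $G_\sigma(u-x^\top\mu)+n\sigma$ over $u$ and the law of $X$. The first term contributes at most $Cs\sigma(\sigma+n\sigma)$, by the bounds on $|\rho'|$ and $\int|\rho'|$. The increment of $F$ is the $\nu$-measure of an interval of length at most $s\sigma$. Since $G_\sigma(r+h)\le2^{3/2}G_\sigma(r)$ for $|h|\le\sigma$, Fubini's theorem bounds the second contribution by $Cs\sigma\{\cC(d,\sigma)+n\sigma\}$.

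Summing over $i$, we see that the right-hand side of \eqref{eq:fatou} is at most
\[
Cn\sigma\{\cC(d,\sigma)+n\sigma\}=C\lambda\{\sigma^{1-\gamma}\cC(d,\sigma)+n\sigma^\beta\}.
\]
By Lemma~\ref{lem:anal}(b), this is at most $\eta\lambda$ when $\kappa$ and $w_0$ are small. \qed

\subsection{Proof of Proposition \ref{prop:fluct}}
In this proof constants may depend on $\eta$. The constant $\kappa$ is chosen last, and it makes both $\sigma$ and $n\sigma^\beta$ as small as needed.

\medskip\noindent\textbf{Step 1: Reduction to one observation.}
We will construct a set $\cH$ of observations and constants $0<c_2<c_1$ such that:
\begin{enumerate}
\item[(a)] $\eps_i\ge c_1\sigma^{\gamma-1}$ when $W_i\in\cH$, and $\bbE[\eps_i^2\ind\{W_i\in\cH\}]\ge c\sigma^\gamma$;
\item[(b)] $T\ge c\eps_i$ and $\delta\le1/10$ on the event $\{W_i\in\cH,\ \eps_{-i}\le c_2\sigma^{\gamma-1}\}$.
\end{enumerate}
The $n$ events in (b) are disjoint because $c_2<c_1$. Also, $\eps_{-i}$ is independent of $W_i$, and \eqref{eq:mom} gives $\bbP(\eps_{-i}>c_2\sigma^{\gamma-1})\le Cn\sigma^\beta/c_2\le1/2$. Summing over $i$ then proves the proposition.

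For $x\ne0$, define
\[
s_x=\sigma\|Bx\|,\qquad e_x=\frac{Bx}{\|Bx\|},\qquad\alpha_{1,x}=\alpha_1^\top Be_x,\qquad\alpha_{2,x}=\alpha_2\|Be_x\|^2 .
\]
Then $x^\top\Sigma^{1/2}v=s_xe_x^\top v$. For $\|x\|\le1$, we have $|\alpha_{1,x}|\ge|x^\top B^2\alpha_1|$ and $\|Be_x\|\ge\|Bx\|$. Moreover, $\|B\|\ge p^{-1/2}$ because $\tr B^2=1$. Apply \eqref{eq:small} to the top eigenvector of $B$ and to the direction of $B^2\alpha_1$. This yields a set $\cX$ with $\bbP(X\in\cX)\ge1/2$ on which
\begin{equation}\label{eq:goodx}
c\sigma\le s_x\le\sigma,\qquad c\le|\alpha_{1,x}|+|\alpha_{2,x}|\le2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The case $1<\gamma<2$.}
Here $\nu$ has no atoms, so $\sup_rG_\sigma(r)\to0$ as $\sigma\to0$. Let $Z\sim\cN(0,1)$ and
\[
h_x(r)=\bbE_Z\big[\{\alpha_{1,x}Z+\alpha_{2,x}(Z^2-1)\}F(r-s_xZ)\big].
\]
The polynomial in braces has mean zero, so $|h_x|\le CG_\sigma$. Put $T_i=\alpha_1^\top Ba_1(f_i)+\alpha_2\tr\{B^2a_2(f_i)\}$. Expanding $b$ around $F(r_i)$ gives
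\begin{equation}\label{eq:Ti}
T_i=\{Y_i-b'(F(r_i))\}\,h_{X_i}(r_i)+O\big(G_\sigma(r_i)^2\big).
\end{equation}

We claim that $\int h_x^2\ge c\sigma^\gamma$ for $x\in\cX$. Let $\Gamma(\rmd\xi)=|\hat\nu(\xi)|^2\xi^{-2}\rmd\xi/(2\pi)$ and $s=s_x$. By Plancherel's theorem,
\[
\omega(h)=\int4\sin^2(h\xi/2)\,\Gamma(\rmd\xi),\qquad\int h_x^2=\int(\alpha_{1,x}^2s^2\xi^2+\alpha_{2,x}^2s^4\xi^4)\,\rme^{-s^2\xi^2}\,\Gamma(\rmd\xi).
\]
The upper bound on $\omega$ gives $\int_{|\xi|\le1/h}\xi^2\,\Gamma(\rmd\xi)\le Ch^{\gamma-2}$. Averaging $\omega$ over $[0,2h]$ gives $\Gamma(|\xi|\ge1/h)\le Ch^\gamma$. Thus the frequencies outside $\{L^{-1}\le s|\xi|\le L\}$ contribute at most $C(L^{\gamma-2}+L^{-\gamma})s^\gamma$ to $\omega(s)$. Since $\omega(s)\ge cs^\gamma$ and $\gamma<2$, this band has $\Gamma$-mass at least $cs^\gamma$ for a large constant $L$. The claim now follows from \eqref{eq:goodx}.

Let $\mathcal R_x$ be the set of $r\in[-2,2]$ with $|h_x(r)|\ge c_3\max\{\sigma^{\gamma-1},G_\sigma(r)\}$, where $c_3<1$. By Lemma~\ref{lem:anal}(a), the complement of $\mathcal R_x$ contributes at most $C\sigma^3+Cc_3\sigma^\gamma$ to $\int h_x^2$. Hence $\int_{\mathcal R_x}h_x^2\ge c\sigma^\gamma$ if $c_3$ is small. Define $\cH$ by the conditions
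\[
X_i\in\cX,\qquad r_i\in\mathcal R_{X_i},\qquad c\le\operatorname{sign}\{h_{X_i}(r_i)\}\,\{Y_i-b'(F(r_i))\}\le C,
\]
with the constants of \eqref{eq:signs}. On $\cH$, the quantities $\eps_i$, $G_\sigma(r_i)$ and $|h_{X_i}(r_i)|$ are comparable. Together with \eqref{eq:signs} and the lower bound on $\rho$, this proves (a).

On $\cH$ the variable $\eps_i$ is uniformly small, so \eqref{eq:Ti} gives $T_i\ge c\eps_i$. On the event in (b), Lemma~\ref{lem:exp} then yields $\delta\le C\eps_i$ and $T\ge T_i-C\eps_{-i}-C\eps_i^2$. This proves (b) for small $c_2$.

\medskip\noindent\textbf{Step 3: The case $\gamma=1$.}
Since $\omega(h)/h\to\nu_2(\{0\})$, the measure $\nu$ has an atom $r_0$. The jump of $g(\cdot,y)$ at $r_0$ is $j(y)=\nu(\{r_0\})\{y-b'(\bar\vartheta)\}$ for some $\bar\vartheta\in\Theta_F$. By \eqref{eq:signs}, $j(Y)$ falls in each of two intervals $\pm[c,C]$ with conditional probability at least $c$.

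Consider first a pure step $f(v)=j\,\ind\{e_x^\top v\le\varsigma\}$ with $c\le|j|\le C$. Every update has the form
\begin{equation}\label{eq:pure}
m=m_1e_x,\qquad S=I_p+m_1(\varsigma-m_1)e_xe_x^\top,\qquad jm_1<0 .
\end{equation}
For ADF this is a direct calculation, with $m_1=-(\rme^j-1)\phi(\varsigma)/\{1+(\rme^j-1)\Phi(\varsigma)\}$. For VB, put $S_1=e_x^\top Se_x$, so that $\cL=j\Phi\{(\varsigma-e_x^\top m)/\sqrt{S_1}\}$. The first equation in \eqref{eq:stat} gives $m=m_1e_x$ with $jm_1<0$. The second reads $S^{-1}=I_p-S_1^{-1}m_1(\varsigma-m_1)e_xe_x^\top$, which gives \eqref{eq:pure}. Thus, for a pure step,
\[
T=m_1\{\alpha_{1,x}+\alpha_{2,x}(\varsigma-m_1)\}.
\]
We also have $|f(v)-f(0)|\le|j|\,k(\varsigma)(1+\|v\|)^{3/2}$. By Lemma~\ref{lem:exp}, there is a constant $L\ge2$ such that $\delta\le1/20$ for $|\varsigma|\ge L$. Consequently, every update has $T>0$ and $\delta\le1/20$ provided that \eqref{eq:goodx} holds and
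\begin{equation}\label{eq:constr}
L\le|\varsigma|\le L+1,\qquad\alpha_{1,x}\alpha_{2,x}\varsigma\ge0,\qquad c\le|j|\le C,\qquad j(\alpha_{1,x}+\alpha_{2,x}\varsigma)\le0 .
\end{equation}

This conclusion is stable. There is $c_4>0$ such that $T\ge c_4$ and $\delta\le1/10$ whenever $f$ differs from such a step, up to a constant, by at most $c_4(1+\|v\|)^{3/2}$. Indeed, suppose that there were counterexamples with $c_4\to0$. The admissible parameters $(\alpha_1,\alpha_2,B,e_x,\varsigma,j)$ lie in a compact set, where singular $B$ is allowed, and so do the updates by Lemma~\ref{lem:exp}(ii). Pass to a convergent subsequence. By dominated convergence, the objectives $J$ converge locally uniformly, and the ADF moments converge. The limit is therefore an update for an admissible pure step with $T\le0$ or $\delta\ge1/10$, a contradiction.

Let $\cH$ be the set of observations with $X_i\in\cX$ for which $\varsigma=(r_i-r_0)/s_{X_i}$ and $j=j(Y_i)$ satisfy \eqref{eq:constr}. For every $x$, one can choose the sign of $\varsigma$ and then the sign of $j$ to satisfy these conditions. Hence $\bbP(W_i\in\cH)\ge c\sigma$. Also, $c\le\eps_i\le C$ on $\cH$, which proves (a).

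On $\cH$, the function $f_i$ differs from its step, up to a constant, by at most $CG^\circ_\sigma(r_i)(1+\|v\|)^{3/2}$. Here $G_\sigma^\circ$ is defined like $G_\sigma$ with the atom at $r_0$ removed. By dominated convergence, $G_\sigma^\circ(r)\to0$ uniformly over $|r-r_0|\le(L+1)\sigma$ as $\sigma\to0$. Thus (b) holds when $c_2\le c_4/2$ and $\sigma$ is small. \qed

\subsection{Proof of Proposition \ref{prop:lyap}}
Let $\sP$ denote a factor of the form $C(1+\eps)^C$, which may change from line to line. By Lemma~\ref{lem:exp}(ii) and \eqref{eq:mom}, we have $\delta+\|\log S\|\le\eps\sP$ and $\bbE[\eps^2\sP]\le C\lambda$. Put $z=d/R$, $q=\|z\|^2=1-w^2$, and
\[
\chi=\frac{R'^2}{R^2}-1=2wz^\top Bm+w^2\|Bm\|^2+w^2\zeta .
\]
Then $|\chi|\le w\eps\sP$, and Proposition~\ref{prop:drift} gives $|\bbE\chi|\le C\lambda w^\beta$. We will repeatedly use the following consequence:
\begin{equation}\label{eq:big}
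1\le w\eps\sP\qquad\text{on }\{|\chi|>1/2\}.
\end{equation}
On that event $1/w\le\sP$, and any quantity bounded by $\sP$ is also bounded by $w^2\eps^2\sP$.

\medskip\noindent\textbf{Step 1: Proof of \eqref{eq:lyap2}.}
We have $1+\chi\ge w^2(1+\zeta)\ge w^2\exp(-\|\log S\|)$. Use this bound and \eqref{eq:big} when $|\chi|>1/2$, and Taylor's theorem otherwise. In both cases,
\[
\log(1+\chi)=\chi+O(w^2\eps^2\sP).
\]
This bounds the first two terms in \eqref{eq:lyap2}. The other two follow from $\mu'-\mu=RwBm$ and Proposition~\ref{prop:drift}.

\medskip\noindent\textbf{Step 2: Small $w$.}
We have $(w'/w)^2=(1+\zeta)/(1+\chi)$ and $w'/w\le1/w$. The same two cases give
\[
(w'/w)^\beta=(1+\zeta)^{\beta/2}-\beta\chi/2+O(w\eps^2\sP).
\]
By strict concavity, $(1+\zeta)^{\beta/2}\le1+\beta\zeta/2-c\zeta^2\ind\{|\zeta|\le1\}$. Proposition~\ref{prop:fluct}, with $(\alpha_1,\alpha_2)=(0,1)$, gives $\bbE[\zeta^2\ind\{|\zeta|\le1\}]\ge c\lambda$. By \eqref{eq:super}, $\bbE\zeta\le\eta\lambda$. Therefore $\bbE(w'/w)^\beta\le1+\lambda(\eta-c+Cw^\beta)$. Choosing $\eta$, and then $w_0$ and $\kappa$, small enough, we obtain
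\begin{equation}\label{eq:far}
\bbE w'^\beta\le w^\beta-c\lambda w^\beta\qquad(w\le w_0).
\end{equation}

\medskip\noindent\textbf{Step 3: Large $w$.}
Let $\Delta=q'-q$ and $T=wz^\top Bm-q\zeta/2$. A direct calculation, followed by the same two cases, gives
\begin{equation}\label{eq:Delta}
\Delta=\frac{w^2\,(2T+w^2\|Bm\|^2)}{1+\chi}=2w^2T+O(w^2\eps^2\sP).
\end{equation}
By Proposition~\ref{prop:drift}, there is a constant $C_1$ such that $|\bbE\Delta|\le C_1\lambda w^\beta$ for all $w$.

Suppose first that $q\le1/2$. Then $|T|\le\sqrt q\,\delta$ and $|\bbE T|\le C\sqrt q\,\lambda$. If $\delta\le1/10$, then $|\chi|\le3\delta\le1/2$. If $\delta>1/10$, we use only $\Delta\ge-q$. In both cases,
\[
\Delta\ge\tfrac16\|Bm\|^2\ind\{\delta\le1/10\}+2w^2T-C\sqrt q\,\delta^2 .
\]
Apply Proposition~\ref{prop:fluct} with $\alpha_2=0$ and $\alpha_1$ the top eigenvector of $B$, for which $\|B^2\alpha_1\|\ge1/p$. It shows that the first term has mean at least $c\lambda$. Hence there is $q_0>0$ such that $\bbE\Delta\ge c\lambda$ for $q\le q_0$.

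Suppose next that $q\ge q_0$ and $w\ge w_0$. On $\{T>0,\ \delta\le1/10\}$, the first expression in \eqref{eq:Delta} gives $\Delta\ge w_0^2T$. Proposition~\ref{prop:fluct}, with $(\alpha_1,\alpha_2)=(wz,-q/2)$ and $\eta=q_0/2$, yields $\bbE\Delta_+^2\ge c_5\lambda$.

Let $K_1=2(C_1+1)/c_5$. Since $\rme^x\ge1+x+x_+^2/2$, the preceding bounds give
\begin{equation}\label{eq:near}
\bbE\,\rme^{K_1q'}-\rme^{K_1q}\ge
\begin{cases}
c\lambda, & w\ge w_0,\\
-C\lambda w^\beta, & w<w_0 .
\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of \eqref{eq:lyap1}.}
Define
\[
\Psi(w)=\exp\{K_1(1-w^2)\}-K_2\min(w,w_0)^\beta .
\]
If $w\ge w_0$, the second term cannot decrease, and \eqref{eq:near} gives \eqref{eq:lyap1}. If $w<w_0$, its expected increase is at least $cK_2\lambda w^\beta$ by \eqref{eq:far}. For large $K_2$, this outweighs the loss in \eqref{eq:near}. Finally, take $\kappa$ to be the smallest of the finitely many thresholds used above. \qed

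\section{Proofs for Section \ref{sec:incons}}

\begin{proof}[Proof of Proposition \ref{prop:full}]
Let $\theta=\theta_0+se$ with $\|e\|=1$ and $s>0$, and put $r=U-X^\top\theta_0$. By monotonicity,
\[
e^\top\big(\bbE_{\theta_0}[XY]-\bbE_\theta[XY]\big)=\bbE\Big[|X^\top e|\,\big|b'(F(r))-b'(F(r-sX^\top e))\big|\Big],
\]
and this quantity is nondecreasing in $s$. For $s\le1$ it is at least $cs\,\bbE(X^\top e)^2\ge cs$. Here we used the lower bounds on $b''$ and $\rho$, and the identity $\int|F(r)-F(r-h)|\,\rmd r=|h|\nu(\bbR)$. The second moment of $XY$ is bounded uniformly in $\theta$. By Chebyshev's inequality, the sample mean of $XY$ gives uniformly consistent tests.

Schwartz's theorem \citep[Theorem 6.16]{ghosal2017} states that such tests imply almost sure posterior consistency if the prior charges $\{\cK<\eta\}$ for every $\eta>0$. This condition holds by Lemma~\ref{lem:anal}(c).
\end{proof}

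\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Let $r_n=(\kappa/n)^{1/\beta}$, with $\kappa$ from Proposition~\ref{prop:lyap}. After conditioning on the past, we may assume that $\tau=0$ and $R_0\le\rme^{-M}r_n$. Let $\tau_1=\inf\{t:R_t>r_n\}$ and
\[
A=\sum_{t<\tau_1}\lambda_tw_t^\beta=\sum_{t<\tau_1}\frac{n\tr\Sigma_t}{R_t^{\beta}} .
\]
Summing \eqref{eq:lyap1} and using the boundedness of $\Psi$, we obtain $\bbE A\le C$.

Consider the Doob decomposition of $\log R_{t\wedge\tau_1}$. By \eqref{eq:lyap2}, its predictable part has total variation at most $CA$, and its martingale part has second moment at most $C\,\bbE A$. Doob's inequality gives
\[
\bbE\sup_t\big|\log(R_{t\wedge\tau_1}/R_0)\big|\le C .
\]
Since $R_t\le1$ before $\tau_1$, the same decomposition shows that $\mu_{t\wedge\tau_1}$ converges almost surely.

With probability at least $1-C/M$, the supremum above is at most $M$. On this event $R_{t\wedge\tau_1}\le r_n$ for all $t$, so $\tau_1=\infty$. Then $\sum_t\tr\Sigma_t\le A<\infty$, and $\|\mu_\infty-\theta_0\|=\lim_tR_t\ge\rme^{-M}R_0>0$. This proves \eqref{eq:freeze}.

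For an arbitrary prior, let $\tau$ be the first time at which $R_t\le\rme^{-M}r_n$. Each $R_t$ is positive, so the first part gives $\bbP(\inf_tR_t=0)\le C/M$. Letting $M\to\infty$ shows that $R_*=\inf_tR_t>0$ almost surely.

Finally, some coordinate of $\theta-\theta_0$ has second moment at least $R_*^2/p$ under $\Pi_t$. A univariate normal distribution with second moment at least $a^2$ gives mass at most $C\eta/a$ to $[-\eta,\eta]$. Thus $\Pi_t(\|\theta-\theta_0\|<\eta)\le C\eta/R_*$ for all $t$. By Proposition~\ref{prop:full},
\[
\liminf_t d_V\big(\Pi_t,\Pi(\cdot\mid\bD_{1:t})\big)\ge1-C\eta/R_*
\]
almost surely. Let $\eta\to0$ along a sequence.
\end{proof}

\section{Proofs for Section \ref{sec:bvm}}

\subsection{Proof of Theorem \ref{thm:bvm}}
Constants may now depend on $n$ and $M$, but not on the small numbers $r_1$ and $r$, which are chosen in that order. Put
\[
\Omega_t=\Sigma_t^{-1},\qquad d_t=\mu_t-\theta_0,\qquad Z_t=\Omega_td_t .
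\]
Shift the time index so that the prior has index $t_0=\lceil\lambda_{\min}(\Sigma_0^{-1})\rceil\ge r^{-2}$. Choose $L\ge4$, independently of $r$, such that the spectra of $nI_{\theta_0}$ and $\Omega_{t_0}/t_0$ lie in $[2/L,L/2]$. Call the time $t$ \emph{good} if
\begin{equation}\label{eq:good}
\big\|\Omega_t-\Omega_{t_0}-(t-t_0)nI_{\theta_0}\big\|\le t/L,\qquad\|Z_t\|\le r_1t .
\end{equation}
At a good time, the spectrum of $\Omega_t$ lies in $[t/L,Lt]$, and $\|d_t\|\le L\|Z_t\|/t\le Lr_1$.

\medskip\noindent\textbf{Step 1: One update from a good time.}
Let $k=k(t)$ be the largest integer with $2^{-k}\ge\sqrt{L/t}$, and put $\bar\varrho_t^2=\sup_\mu\bbE\varrho_{\mu,k(t)}^2$. Each $k$ occurs for $O(4^k)$ values of $t$. Hence (\textbf{R2}) gives $\bar\varrho_t\to0$ and $\sum_t\bar\varrho_t^2/t<\infty$.

Let $\psi$, $\varrho$ and $\dot L_{t+1}$ be the sums of $\psi_{\mu_t,k}$, $\varrho_{\mu_t,k}$ and $\dot\ell$ over the next mini-batch. Up to a constant,
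\[
f(v)=v_0^\top v+\tilde f(v),\qquad v_0=\Sigma_t^{1/2}\psi,\qquad|\tilde f(v)|\le2^{-k}\varrho\,(1+\|v\|)^2 .
\]
Let $\cG_t=\{\|\psi\|\le2^k,\ \varrho\le\eps_12^k\}$, where $\eps_1\le\eps_0/4$ is a small constant. By (\textbf{R2}), the conditional probability of $\cG_t^c$ is bounded by a summable deterministic sequence.

A linear term in $f$ only shifts the prior mean. Thus $(m-v_0,S)$ is an update for $\tilde f(v_0+\cdot)$. On $\cG_t$ we have $\|v_0\|\le1$, so Lemma~\ref{lem:exp}(i) applies to this function, and the update exists. Moving the shift onto the normal density shows that
\[
a_j\big(\tilde f(v_0+\cdot)\big)=a_j(\tilde f)+O\big(2^{-k}\varrho\|v_0\|\big),\qquad j=1,2 .
\]
Also, $a_1(f)=v_0+a_1(\tilde f)$ and $a_2(f)=a_2(\tilde f)$. With $\varpi=\varrho(\varrho+\|\psi\|)$, it follows that $S^{-1}=I_p-a_2(f)+O(\varpi/t)$ and $S^{-1}m=a_1(f)+O(\varpi/t)$. On $\cG_t$, the increments are therefore
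\begin{equation}\label{eq:incr}
\begin{aligned}
\Delta\Omega_t&=-\Omega_t^{1/2}a_2(f)\,\Omega_t^{1/2}+O(\varpi),\\
\Delta Z_t&=\Omega_t^{1/2}a_1(f)+(\Delta\Omega_t)\,d_t+O(\varpi/\sqrt t).
\end{aligned}
\end{equation}
On $\cG_t^c$, we \emph{define} the increments by \eqref{eq:incr} without the remainder terms. Let $\tau$ be the first time $t$ such that $t$ is not good or $\cG_{t-1}$ fails. The modified process is used up to time $\tau$, and it agrees with the true recursion on $\cE=\{\tau=\infty\}$.

Let $\bbE_t$ denote conditional expectation given the past. Let $\mathfrak o_t$ denote a deterministic function of $(t,\|d_t\|)$ that tends to zero as $t\to\infty$ and $\|d_t\|\to0$. If $r_1$ and $r$ are small, then $\mathfrak o_t$ is uniformly small before $\tau$.

We have $\bbE_tf(v)=-n\{\cK(\mu_t+\Sigma_t^{1/2}v)-\cK(\mu_t)\}$. The function $\cK$ is twice continuously differentiable near $\theta_0$, and by (\textbf{R2}) it grows at most quadratically. Taylor's theorem and dominated convergence give, uniformly over good states,
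\begin{align*}
\bbE_t\,\Omega_t^{1/2}a_1(f)&=-n\nabla\cK(\mu_t)+o(t^{-1/2}),\\
-\bbE_t\,\Omega_t^{1/2}a_2(f)\,\Omega_t^{1/2}&=n\nabla^2\cK(\mu_t)+o(1).
\end{align*}
Moreover, $\bbE_t\varpi\le C\bar\varrho_t$ and $\nabla\cK(\mu_t)=I_{\theta_0}d_t+o(\|d_t\|)$. Since $\varpi\le C\sqrt t\,\varrho$ on $\cG_t$, we also have the pointwise bounds $\|\Delta\Omega_t\|\le C\sqrt t\,\varrho$ and $\|\Delta Z_t-\psi\|\le C\varrho(1+\sqrt t\,\|d_t\|)$. Consequently, for $t<\tau$,
\begin{align}
\|\bbE_t\Delta\Omega_t-nI_{\theta_0}\|&\le\mathfrak o_t, &
\bbE_t\|\Delta\Omega_t\|^2&\le Ct\bar\varrho_t^2,\label{eq:Om}\\
\|\bbE_t\Delta Z_t\|&\le\mathfrak o_t\Big(\frac{\|Z_t\|}t+\frac1{\sqrt t}\Big), &
\bbE_t\|\Delta Z_t-\dot L_{t+1}\|^2&\le\mathfrak o_t+C\bar\varrho_t^2\frac{\|Z_t\|^2}t.\label{eq:Z}
\end{align}

\medskip\noindent\textbf{Step 2: Probability of $\cE$.}
The probability that some $\cG_t$ fails with $t<\tau$ is at most the tail from $t_0$ of a convergent series.

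By \eqref{eq:Om}, up to time $\tau$ the matrix in \eqref{eq:good} is a predictable term of norm at most $t/(2L)$ plus a martingale $N_t$. The martingale $\widetilde N_t=\sum_{s<t\wedge\tau}\Delta N_s/s$ has second moment at most $C\sum_{s\ge t_0}\bar\varrho_s^2/s$. Summation by parts gives $\|N_t\|/t\le2\sup_s\|\widetilde N_s\|$. By Doob's inequality, the probability that the first condition in \eqref{eq:good} fails by time $\tau$ tends to zero as $r\to0$. Kronecker's lemma also gives $N_t/t\to0$ almost surely on $\cE$.

By \eqref{eq:Z}, for $t<\tau$,
\begin{equation}\label{eq:Zrec}
\bbE_t\|Z_{t+1}\|^2\le\Big(1+\frac1{2t}\Big)\|Z_t\|^2+C_2 .
\end{equation}
Thus $\|Z_t\|^2/t^2+C_2/t$, stopped at $\tau$, is a nonnegative supermartingale with initial value at most $Cr^2$. The second condition in \eqref{eq:good} therefore fails by time $\tau$ with probability at most $Cr^2/r_1^2$. Altogether, $\bbP(\cE)\ge1-\eta$ for small $r$.

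\medskip\noindent\textbf{Step 3: The limit.}
Inequality \eqref{eq:Zrec} gives $\sup_t t^{-1}\bbE[\|Z_t\|^2\ind\{\tau>t\}]<\infty$. Hence the almost sure limit of the supermartingale is zero on $\cE$. After removing a null set from $\cE$, we have $d_t\to0$ and $\mathfrak o_t\to0$ there. By \eqref{eq:Om} and $N_t/t\to0$, it follows that $\Omega_t/t\to nI_{\theta_0}$ on $\cE$.

Bounded convergence gives $\bbE[\mathfrak o_t^2\ind\{\tau>t\}]\to0$. Consider the sum
\[
\sum_{s<t}\ind\{\tau>s\}\,(\Delta Z_s-\dot L_{s+1}).
\]
By \eqref{eq:Z} and the Cauchy--Schwarz inequality, its predictable part has expected norm $\sum_{s<t}o(s^{-1/2})=o(\sqrt t)$. Its martingale part has second moment $o(t)$. Return to the original time index and put $N=nt$. We have shown that on $\cE$,
\[
\mu_t=\theta_0+(NI_{\theta_0})^{-1}\sum_{i\le N}\dot\ell(W_i)+o_P(N^{-1/2}),\qquad N\Sigma_t\to I_{\theta_0}^{-1}.
\]
Consequently, $\ind_\cE\,d_V(\Pi_t,Q_t)\to0$ in probability, where
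\[
Q_t=\cN\Big(\theta_0+(NI_{\theta_0})^{-1}\sum_{i\le N}\dot\ell(W_i),\ (NI_{\theta_0})^{-1}\Big).
\]
The batch BvM theorem \citep[Theorem 10.1]{vdv1998} states that $d_V(\Pi(\cdot\mid\bD_{1:t}),Q_t)\to0$ in probability. It requires differentiability in quadratic mean, nonsingular information, uniformly consistent tests, and a prior density that is continuous and positive at $\theta_0$. All of these hold here, and the triangle inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:verify}}
The bound $\omega(h)\le Ch^2$ implies that $F$ is absolutely continuous with $F'\in L^2$. The same is then true of $b\circ F$.

\medskip\noindent\textbf{Step 1: Condition (\textbf{R1}).}
The tests are given by Proposition~\ref{prop:full}. Regard $r\mapsto\exp\{g(r,\cdot)/2\}$ as a map into the square-integrable functions of $y$. It is absolutely continuous, and its derivative has squared norm $b''(F)F'^2/4$, which is integrable. Translation of such a map is differentiable in $L^2$. Since $\rho$ and $X$ are bounded, the model is differentiable in quadratic mean. With $r=U-X^\top\theta_0$,
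\[
\dot\ell=-X\{Y-b'(F(r))\}F'(r),\qquad I_{\theta_0}=\bbE\big[XX^\top b''(F(r))F'(r)^2\big]\succeq c\,\bbE XX^\top\succ0 .
\]
Up to a constant,
\[
\cK(\theta)=\bbE\int\rho(u\mid X)\Big\{(b\circ F)(u-X^\top\theta)-b'\big(F(u-X^\top\theta_0)\big)F(u-X^\top\theta)\Big\}\rmd u .
\]
Given $X$, each of the two terms has the form $\int H_1(u)H(u-s)\,\rmd u$ at $s=X^\top\theta$. Here $H$ is bounded, $H_1$ is integrable, and $H_1$, $H_1'$ and $H'$ are bounded in $L^2$ uniformly in $X$. The second derivative in $s$ is $-\int H_1'(u)H'(u-s)\,\rmd u$, which is bounded and continuous. Thus $\cK$ is twice continuously differentiable. At $\theta_0$, the terms containing $\rho'$ cancel, leaving $\nabla^2\cK(\theta_0)=I_{\theta_0}$.

\medskip\noindent\textbf{Step 2: Affine approximation across scales.}
We need an estimate of the type established by \citet{dorronsoro1985}, and include a short proof. Let $H\in\{F,b\circ F\}$. For $j\in\mathbb Z$, let $H_{(j)}\in L^2$ be the function whose derivative is the part of $H'$ with frequencies $2^j\le|\xi|<2^{j+1}$. Put $h_j=\|H_{(j)}'\|_{L^2}$. Then $\sum_jh_j^2<\infty$ and $\|H_{(j)}\|_{L^2}\le2^{-j}h_j$.

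Let $\bar H_k=H-\sum_{j\ge k}H_{(j)}$, where the series converges uniformly. The derivative $\bar H_k'$ is the part of $H'$ with frequencies below $2^k$. Hence
\[
\bar H_k'\to H'\text{ in }L^2,\qquad\sup|\bar H_k'|\le C2^{k/2},\qquad\|\bar H_k''\|_{L^2}\le\sum_{j<k}2^{j+1}h_j .
\]
Put $\sigma=2^{-k}$ and $H_{(j)}^*(r)=\sup_s|H_{(j)}(r+\sigma s)|/(1+|s|)$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L^2$. By Taylor's theorem,
\[
\big|H(r+\sigma s)-\bar H_k(r)-\sigma s\bar H_k'(r)\big|\le\sigma E_k^H(r)(1+|s|)^2,\qquad E_k^H=2\sigma\,\mathcal M\bar H_k''+\sigma^{-1}\sum_{j\ge k}H_{(j)}^* .
\]
On an interval $\mathcal I$ of length $\sigma$, every smooth function $\varphi$ satisfies $\sup_{\mathcal I}\varphi^2\le\int_{\mathcal I}(\varphi^2/\sigma+2|\varphi\varphi'|)$. Apply this to $H_{(j)}$ on the intervals $r+\sigma[l,l+1]$, sum over $l\in\mathbb Z$ with weights $(1+|l|)^{-2}$, and integrate over $r$. This gives
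\[
\|H_{(j)}^*\|_{L^2}^2\le C\big(2^{-2j}+2^{-k-j}\big)h_j^2 .
\]
Therefore $\|E_k^H\|_{L^2}\le C\sum_j2^{-|j-k|/2}h_j$, and Young's inequality yields $\sum_k\|E_k^H\|_{L^2}^2<\infty$.

\medskip\noindent\textbf{Step 3: Condition (\textbf{R2}).}
Up to a term free of $\theta$, we have $\ell_\theta=YF(U-X^\top\theta)-(b\circ F)(U-X^\top\theta)$. With $r=U-X^\top\mu$, Step 2 gives the inequality in (\textbf{R2}) for
\[
\psi_{\mu,k}=-X\big\{Y\bar F_k'(r)-\overline{(b\circ F)}_k'(r)\big\},\qquad\varrho_{\mu,k}=|Y|\,E_k^F(r)+E_k^{b\circ F}(r).
\]
The density $\rho$ and the conditional moments of $Y$ are bounded, so $\sup_\mu\bbE\varrho_{\mu,k}^2$ is summable. The convergence $\bbE\|\psi_{\mu,k}-\dot\ell\|^2\to0$ follows from $\bar H_k'\to H'$ and the continuity of translation in $L^2$. Finally, $\|\psi_{\mu,k}\|\le C2^{k/2}(1+|Y|)$. Markov's inequality with the sixth moment gives $\bbP(\|\psi_{\mu,k}\|>\eta2^k)\le C\eta^{-6}8^{-k}$, which completes the proof. \qed

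\end{document}
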